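# A Convex Approach to Optimal Deflation for Quadratic Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tisseur, Garvey and Munro deflate two eigenvalues of a quadratic matrix polynomial by first making their eigenvectors parallel, and they asked which of their transformations is best conditioned. Liang obtained pseudoconvexity for symmetric polynomials after a change of the eigenvalue parameter. We treat real polynomials, symmetric or not, with no such change, under the scaling and nondegeneracy conditions of the construction. When the common eigenvector is free, one semidefinite program in at most five unknowns gives the least condition number, every local minimizer is global, and an explicit formula is optimal within a factor of two. When it is prescribed, as in the original question, convex problems in at most three variables give the global minimum to any relative accuracy. That problem can have arbitrarily bad local minimizers, and its optimum need not be expressible by radicals. For simple eigenvalues, we also prove that the deflated polynomial is independent of the free parameters up to constant equivalence, and we find the best conditioned complete deflation by a semidefinite program of bounded size.

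**AMS subject classifications:** 65F35, 65F15, 90C22

**Key words:** deflation, quadratic matrix polynomials, structure preserving transformation, condition number, semidefinite programming.

## 1 Introduction

Let
$$Q(\lambda)=\lambda^2M+\lambda C+K,\qquad M,C,K\in\mathbb R^{n\times n},\quad \det M\ne0,$$
and let $\lambda_1\neq\lambda_2$ be two eigenvalues of $Q$, both real or complex conjugate. To deflate them is to pass to an isospectral quadratic $\operatorname{diag}(Q_d(\lambda),q(\lambda))$ whose scalar block $q$ has the zeros $\lambda_1,\lambda_2$.

Meini [8] combined deflation with a shift technique. Tisseur, Garvey and Munro [9] proceed in two steps. A rank-two modification $T$ of $I_{2n}$, acting on a linearization, first gives $\lambda_1$ and $\lambda_2$ a common eigenvector $z$. A constant transformation then splits off $q$. The matrix $T$ has free parameters, and [9] asks for the choice that minimizes $\kappa_2(T)$. More general structure preserving transformations are parametrized in [3].

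The closest earlier work is that of Liang [5], for symmetric $Q$. He expressed $\kappa_2(T)$ through a hyperbolic quadratic of order two and proposed a minimization in three variables. He obtained pseudoconvexity on each of two half-spaces after an affine change of $\lambda$. This change alters the condition number being minimized, so it gives no global guarantee for the given $Q$. The nonsymmetric case and a theoretical solution were left open.

We address both questions. Under assumptions (A1)–(A3) of Section 2, which for symmetric $Q$ describe the setting of [5], we prove the following.

1. The normalization of $z$ in [9] is an unnecessary restriction. Without it, the least condition number $\kappa_*$ is given by one semidefinite program in at most five unknowns, and all local minimizers are global. An explicit $T$ has $\kappa_2(T)\le2\kappa_*-1$.
2. With $z$ prescribed, the global minimum is obtained to relative accuracy $\varepsilon$ from $O(1+\varepsilon^{-1/2}\ln\kappa_2(S))$ convex problems in at most three variables, where $S$ is an explicit $2\times2$ matrix. In Liang's transformed case the objective is convex on each half-space. In general, local minimizers can be arbitrarily bad, and no formula in radicals exists.
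3. If $\lambda_1,\lambda_2$ are simple, the choice of $T$ does not affect $Q_d$, up to constant equivalence. The least condition number of the two steps together is given by a semidefinite program in at most 17 unknowns.

Several tools are known. The condition number of a positive definite matrix is pseudoconvex [7], and it can be minimized over an affine family by homogenization [1, Section 3.2], [6]. Optimal scalings are found through their Gram matrices [2]. A product of two convex functions can be minimized parametrically [4]. Our contribution is to find the structure that makes these tools apply.

Section 2 parameterizes the transformations and Section 3 analyzes their singular values. Sections 4, 5 and 6 prove the three results, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product and $\preceq$ for the semidefinite order. A superscript T denotes transposition without conjugation. We put
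$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad u_j=\begin{bmatrix}\lambda_j\\1\end{bmatrix},\qquad \Delta(g_j)=\frac{g_1-g_2}{\lambda_1-\lambda_2}.$$

## 2 Parameterize the transformations

Let $Q(\lambda_j)x_j=0$ and $\hat x_j^{\mathrm T}Q(\lambda_j)=0$ for $j=1,2$. Define
$$a=\frac{\Delta(x_j)}{\|\Delta(x_j)\|},\qquad \hat a=\frac{\Delta(\hat x_j)}{\|\Delta(\hat x_j)\|},\qquad S=\begin{bmatrix}\alpha_M&\alpha_C/2\\\alpha_C/2&\alpha_K\end{bmatrix},$$
where $\alpha_X=\hat a^{\mathrm T}Xa$. We assume throughout:

- **(A1)** The vectors $x_1,x_2$ are linearly independent, and so are $\hat x_1,\hat x_2$. They are real if the eigenvalues are real, and form conjugate pairs otherwise.
- **(A2)** They are scaled so that $\hat a^{\mathrm T}\Delta(Q'(\lambda_j)x_j)=0$ and $a^{\mathrm T}\Delta(Q'(\lambda_j)^{\mathrm T}\hat x_j)=0$.
- **(A3)** $S$ is nonsingular.

Thus $n\ge2$, and $a,\hat a,S$ are real. For symmetric $Q$ we take $\hat x_j=x_j$. Since then $x_2^{\mathrm T}((\lambda_1+\lambda_2)M+C)x_1=0$, (A2) reads
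$$x_1^{\mathrm T}Q'(\lambda_1)x_1+x_2^{\mathrm T}Q'(\lambda_2)x_2=0.$$
This can be arranged for real eigenvalues of opposite types and for a nonreal pair. Assumption (A3) is equivalent to the rank condition [5, (2.4)].

The transformations of [9] are
$$T=I_{2n}+\begin{bmatrix}ab^{\mathrm T}&ad^{\mathrm T}\\af^{\mathrm T}&ah^{\mathrm T}\end{bmatrix},\tag{2.1}$$
where
$$\begin{gathered}\alpha_Mb+\tfrac12\alpha_Cf=-M^{\mathrm T}\hat a,\qquad \tfrac12\alpha_Cd+\alpha_Kh=-K^{\mathrm T}\hat a,\\ \tfrac12\alpha_C(b+h)+\alpha_Kf+\alpha_Md=-C^{\mathrm T}\hat a.\end{gathered}\tag{2.2}$$
The left transformation $\hat T$, like every hatted object below, is defined by replacing $Q$ with $Q^{\mathrm T}$ and interchanging hatted and unhatted symbols.

To see that structure is preserved, write
$$L_Q(\lambda)=\lambda\mathcal A+\mathcal B,\qquad \mathcal A=\begin{bmatrix}0&M\\M&C\end{bmatrix},\quad \mathcal B=\begin{bmatrix}-M&0\\0&K\end{bmatrix},$$
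and split $T=[T_1,T_2]$ into block columns. Multiplying out and using (2.2) and its hatted version gives
$$\hat T_1^{\mathrm T}\mathcal AT_1=\hat T_1^{\mathrm T}\mathcal BT_2=\hat T_2^{\mathrm T}\mathcal BT_1=0,\qquad \hat T_1^{\mathrm T}\mathcal AT_2=\hat T_2^{\mathrm T}\mathcal AT_1=-\hat T_1^{\mathrm T}\mathcal BT_1=M_1,$$
where
$$M_1=M-[\hat b,\hat f]\,S\,[b,f]^{\mathrm T}.\tag{2.3}$$
Hence $\hat T^{\mathrm T}L_QT=L_{Q_1}$ for a quadratic $Q_1$ with leading coefficient $M_1$. If $T,\hat T$ are nonsingular, then so is $M_1$, and $Q_1$ is isospectral to $Q$. The two matrices are chosen independently, so it suffices to optimize $T$.

Equations (2.2) say exactly that, for some $v\in\mathbb R^n$,
$$\begin{bmatrix}b&f\\d&h\end{bmatrix}S=-\begin{bmatrix}M^{\mathrm T}\hat a&\frac12C^{\mathrm T}\hat a-v\\\frac12C^{\mathrm T}\hat a+v&K^{\mathrm T}\hat a\end{bmatrix}.\tag{2.4}$$
Put $P=I-aa^{\mathrm T}$ and
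$$m=PM^{\mathrm T}\hat a,\quad c=\tfrac12PC^{\mathrm T}\hat a,\quad k=PK^{\mathrm T}\hat a,\quad F=\begin{bmatrix}m&c\\c&k\end{bmatrix}\in\mathbb R^{2n\times2}.$$
Then the solutions are
$$T(v)=I_2\otimes P+(I_2\otimes a)S^{-1}(J\otimes v^{\mathrm T}-F^{\mathrm T}),\qquad v\in\mathbb R^n.\tag{2.5}$$
We always write $v=\xi a+y$ with $y\perp a$. Let the columns of $N$ be an orthonormal basis of $a^\perp$. In the basis $[I_2\otimes a,\ I_2\otimes N]$,
$$T(v)=\begin{bmatrix}\xi S^{-1}J&S^{-1}Y^{\mathrm T}\\0&I\end{bmatrix},\qquad \xi T(v)^{-1}=\begin{bmatrix}J^{\mathrm T}S&-J^{\mathrm T}Y^{\mathrm T}\\0&\xi I\end{bmatrix},\tag{2.6}$$
where $Y=(I_2\otimes N^{\mathrm T})(J^{\mathrm T}\otimes y-F)$. In particular, $T(v)$ is nonsingular exactly when $\xi\ne0$.

Finally, put
$$z_0=Px_1=Px_2\neq0,\qquad \eta=-\tfrac12\hat a^{\mathrm T}Q'(\lambda_j)x_j.$$
By (A2), $\eta$ does not depend on $j$. Both $z_0$ and $\eta$ are real.

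**Lemma 2.1.** *For $v,z\in\mathbb R^n$, the relations*
$$T(v)(u_j\otimes z)=u_j\otimes x_j,\qquad j=1,2,\tag{2.7}$$
*hold if and only if $Pz=z_0$ and $z^{\mathrm T}v=\eta$. Thus every nonsingular $T(v)$ satisfies (2.7), with $z=z_0+\xi^{-1}(\eta-z_0^{\mathrm T}y)a$.*

*Proof.* Write $x_j=z_0+\omega_ja$ and $F_0=F^{\mathrm T}(I_2\otimes z_0)$. By (2.5), relation (2.7) is equivalent to $Pz=z_0$ together with $(z^{\mathrm T}v)Ju_j=(F_0+\omega_jS)u_j$. Since $Q(\lambda_j)x_j=0$,
$$(F_0+\omega_jS)u_j=\begin{bmatrix}\hat a^{\mathrm T}Mx_j&\frac12\hat a^{\mathrm T}Cx_j\\\frac12\hat a^{\mathrm T}Cx_j&\hat a^{\mathrm T}Kx_j\end{bmatrix}u_j=\tfrac12\hat a^{\mathrm T}Q'(\lambda_j)x_j\begin{bmatrix}1\\-\lambda_j\end{bmatrix}=\eta Ju_j.\qquad\square$$

We have $L_Q(\lambda_j)(u_j\otimes x)=e_2\otimes Q(\lambda_j)x$ for every $x$. Hence (2.7) makes $z$ an eigenvector of $Q_1$ for both eigenvalues.

Conversely, (2.7) forces $a$ to be parallel to $x_1-x_2$, and the computation in the proof forces the first equation in (A2). The hatted relation forces the second. So (A2) is necessary for this construction.

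Write $\kappa(v)=\kappa_2(T(v))$. For a given $z$ with $Pz=z_0$, we consider
$$\kappa_*=\min_{\xi\neq0}\kappa(v),\qquad \kappa_z=\min_{\xi\ne0,\ z^{\mathrm T}v=\eta}\kappa(v).$$
By (2.6), $\|T\|\geq1$ and $\|T^{-1}\|\ge1$. On a sublevel set of $\kappa$, therefore, $v$ is bounded and $|\xi|$ is bounded away from zero. These sets are compact, and both minima exist.

The problem posed in [9] and studied in [5] is to find $\kappa_z$, with $z$ fixed by $e_\ell^{\mathrm T}z=1$, where $|e_\ell^{\mathrm T}a|=\|a\|_\infty$. Indeed, in the notation of [5, Section 2], the condition $z^{\mathrm T}V=w^{\mathrm T}$ is (2.7) for $x_1=X(\Lambda-\lambda_2I)p$ and $x_2=X(\Lambda-\lambda_1I)p$.

This normalization can be costly. Replacing $x_j$ by $\rho x_j$, with $\rho>0$, changes neither the family $T(v)$ nor $\kappa_*$. But as $\rho\to0$ the hyperplane $z^{\mathrm T}v=\eta$ tends to $\xi=0$, so $\kappa_z\to\infty$.

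## 3 Analyze the condition number

Direct multiplication gives
$$W(y):=Y^{\mathrm T}Y=\|y\|^2I_2+D(y)+F^{\mathrm T}F,\qquad D(y)=\begin{bmatrix}2c^{\mathrm T}y&(k-m)^{\mathrm T}y\\(k-m)^{\mathrm T}y&-2c^{\mathrm T}y\end{bmatrix}.\tag{3.1}$$
In the basis of (2.6),
$$TT^{\mathrm T}=\begin{bmatrix}S^{-1}(\xi^2I_2+W)S^{-1}&S^{-1}Y^{\mathrm T}\\YS^{-1}&I_{2n-2}\end{bmatrix}.\tag{3.2}$$
The proof of the next lemma uses the hyperbolic quadratic of [5], up to congruence.

**Lemma 3.1.** *Let $\xi\ne0$.*

*(i) Replacing $y$ by its orthogonal projection onto a subspace of $a^\perp$ containing $c$ and $k-m$ increases neither $\|T\|$ nor $\|T^{-1}\|$.*

*(ii) The number $\sigma(v)=|\xi|\,\|T^{-1}\|/\|T\|$ lies in $[\sigma_{\min}(S),\sigma_{\max}(S)]$.*

*(iii) If $S^2=\sigma^2I_2$ with $\sigma>0$, then*
$$\kappa(v)+\frac1{\kappa(v)}=\frac{\sigma^2+\xi^2+\lambda_{\max}(W(y))}{\sigma|\xi|}.\tag{3.3}$$

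*Proof.* Let $H(\rho)=\rho^2S^2-\rho(S^2+\xi^2I_2+W)+\xi^2I_2$. For a unit vector $x$, the quadratic $x^{\mathrm T}H(\rho)x$ is positive at $0$ and nonpositive at $1$. Its roots therefore satisfy
$$0<\rho_-(x)\le1\le\rho_+(x),\qquad \rho_-(x)\rho_+(x)=\xi^2/\|Sx\|^2.\tag{3.4}$$
For $\rho\ne1$, the Schur complement of the lower right block of $\rho I-TT^{\mathrm T}$ is $S^{-1}H(\rho)S^{-1}/(\rho-1)$. Thus $H(\rho)\succeq0$ is equivalent to $TT^{\mathrm T}\preceq\rho I$ when $\rho>1$, and to $TT^{\mathrm T}\succeq\rho I$ when $0<\rho<1$. Consequently
$$\|T\|^2=\max_x\rho_+(x),\qquad \|T^{-1}\|^{-2}=\min_x\rho_-(x).$$

(i) By (3.1), the projection subtracts a nonnegative multiple of $I_2$ from $W$. The product of the roots is unchanged and their sum does not increase. So $\rho_+$ does not increase and $\rho_-$ does not decrease.

(ii) Apply (3.4) at a maximizer of $\rho_+$ to get $\|T\|^2\|T^{-1}\|^{-2}\le\xi^2/\sigma_{\min}(S)^2$. Apply it at a minimizer of $\rho_-$ to get $\|T\|^2\|T^{-1}\|^{-2}\ge\xi^2/\sigma_{\max}(S)^2$.

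(iii) Here $\rho_-\rho_+$ is constant, so both extrema occur at a leading eigenvector of $W$. At that vector, $\kappa+1/\kappa=(\rho_++\rho_-)/\sqrt{\rho_+\rho_-}$, which is (3.3). $\square$

## 4 Solve the problem with a free eigenvector

The main observation is that (3.2) is affine in the pair $(\|v\|^2,y)$. Accordingly, define the linear matrix function
$$\Gamma(\tau,s,y)=\begin{bmatrix}S^{-1}\big(sI_2+D(y)+\tau F^{\mathrm T}F\big)S^{-1}&S^{-1}Y_\tau^{\mathrm T}\\Y_\tau S^{-1}&\tau I\end{bmatrix},$$
where $Y_\tau=(I_2\otimes N^{\mathrm T})(J^{\mathrm T}\otimes y-\tau F)$.

**Theorem 4.1.** *Under (A1)–(A3), every local minimizer of $\kappa$ on $\{\xi\ne0\}$ is global, and*
$$\kappa_*^2=\min\big\{\mu:\ I\preceq\Gamma(\tau,s,y)\preceq\mu I,\ \ y\in\operatorname{span}\{c,k-m\}\big\}.\tag{4.1}$$
*This program has at most five unknowns, and its matrices can be taken of order at most ten. Any solution gives the minimizers*
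$$v_*=\tau^{-1}\Big(y\pm\sqrt{\tau s-\|y\|^2}\;a\Big).$$

*Proof.* The Schur complement of the identity block in $\Gamma(1,s,y)$ is $(s-\|y\|^2)S^{-2}$. Hence $\Gamma(1,s,y)$ is positive definite exactly on
$$\mathcal P=\{(s,y):\ y\perp a,\ s>\|y\|^2\}.$$
The map $v\mapsto(\|v\|^2,y)$ is a homeomorphism of each half-space $\pm\xi>0$ onto $\mathcal P$, and $\Gamma(1,\|v\|^2,y)$ is the matrix (3.2). We may therefore regard $\kappa$ as a function on $\mathcal P$.

A feasible point of (4.1) has $\tau\ge1$ and $(s,y)/\tau\in\mathcal P$. It thus gives a $v$ with $\kappa(v)^2\le\mu$. Conversely, Lemma 3.1(i) provides a minimizer with $y\in\operatorname{span}\{c,k-m\}$. Multiplying $(1,\|v\|^2,y)$ by $\|T(v)^{-1}\|^2$ gives a feasible point with $\mu=\kappa_*^2$. This proves (4.1) and the formula for $v_*$.

For the order, let the first columns of $N$ span $\{z_0,m,c,k\}$. This space has dimension between one and four. If $y$ belongs to it, the other columns contribute only a direct summand $\tau I$ to $\Gamma$. The summand can be omitted, because the remaining matrix still has a principal block $\tau I$.

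Finally, take $\pi_0,\pi_1\in\mathcal P$. Choose $\tau_i>0$ with $I\preceq\tau_i\Gamma(1,\pi_i)\preceq\kappa(\pi_i)^2I$. For $0\le t\le1$, the point
$$\pi_t=\frac{(1-t)\tau_0\pi_0+t\tau_1\pi_1}{(1-t)\tau_0+t\tau_1}$$
traverses the segment from $\pi_0$ to $\pi_1$. Linearity of $\Gamma$ gives
$$\kappa(\pi_t)^2\le(1-t)\kappa(\pi_0)^2+t\,\kappa(\pi_1)^2.\tag{4.2}$$
If $\kappa(\pi_1)<\kappa(\pi_0)$, this shows that $\pi_0$ is not a local minimizer. $\square$

We next give explicit solutions. Write $S^{-2}=[\beta_{ij}]$ and $\nu=\beta_{11}+\beta_{22}$. Define $g$ and the positive numbers $r_\pm,L$ by
$$g=-\frac{(\beta_{11}-\beta_{22})c+\beta_{12}(k-m)}{\nu},\qquad r_+^2=\frac{2+\|FS^{-1}\|_F^2}{\nu}-\|g\|^2,$$
$$r_-^2=\frac{\|S\|_F^2+\|F\|_F^2}{2},\qquad L^2=\|g\|^2+(r_++r_-)^2.$$
The proof below shows that the expression for $r_+^2$ is positive.

**Theorem 4.2.** *Assume (A1)–(A3).*

*(i) The vector*
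$$v_\circ=\frac{L\sqrt{r_+r_-}\;a+r_-g}{r_++r_-}$$
*satisfies $\kappa(v_\circ)\le2\kappa_*-1$.*

*(ii) Suppose that $S^2=\sigma^2I_2$ with $\sigma>0$. Put*
$$\Xi=[2c,\ k-m],\qquad \zeta=\big(\tfrac12(\|m\|^2-\|k\|^2),\ c^{\mathrm T}(m+k)\big)^{\mathrm T}.$$
*Let $p_*$ maximize $\zeta^{\mathrm T}p-\frac14\|\Xi p\|^2$ on the unit disc, and put $y_*=-\frac12\Xi p_*$ and $\omega=\sqrt{\lambda_{\max}(W(y_*))}$. Then*
$$\kappa_*=\frac{\omega+\sqrt{\sigma^2+\omega^2}}{\sigma},\qquad v_*=\sqrt{\sigma^2+\omega^2}\;a+y_*.$$
*Finding $p_*$ requires at most a polynomial equation of degree four.*

*Proof.* (i) Let $\gamma_1\le\dots\le\gamma_{2n}$ be the eigenvalues of (3.2). By Cauchy interlacing, all but $\gamma_1,\gamma_2,\gamma_{2n-1},\gamma_{2n}$ equal $1$. Let $\Phi_+$ be the sum of these four and $\Phi_-$ the sum of their reciprocals. Then
$$\kappa+\kappa^{-1}+2\le\sqrt{\Phi_+\Phi_-}\le2(\kappa+\kappa^{-1}).\tag{4.3}$$
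The left inequality is Cauchy–Schwarz, pairing $\gamma_1$ with $\gamma_{2n}^{-1}$, $\gamma_{2n}$ with $\gamma_1^{-1}$, and each other eigenvalue with its own reciprocal. For the right one, put $t=\sqrt{\gamma_1\gamma_{2n}}$. Then $2\sqrt{\Phi_+\Phi_-}\le\Phi_+/t+t\Phi_-$, and $\gamma_i/t+t/\gamma_i\le\kappa+\kappa^{-1}$ for each $i$.

Since $\Phi_\pm=\|T^{\pm1}\|_F^2-(2n-4)$, formulas (2.6) and (3.1) give
$$\Phi_+=\nu(\|v-g\|^2+r_+^2),\qquad \Phi_-=2(\|v\|^2+r_-^2)/\xi^2.$$
The quantity $\|T(v)\|_F^2-(2n-4)$ is at least $2$ for every $v$. Taking $v=g$ shows that $r_+^2>0$.

Consider the triangle in $\mathbb R^{n+1}$ with vertices $O=(v,0)$, $A=(g,r_+)$ and $B=(0,-r_-)$. Its base $AB$ has length $L$ and lies in $a^\perp\times\mathbb R$, so its height is at least $|\xi|$. Hence $|OA|\,|OB|\ge L|\xi|$.

For $v=v_\circ$, the foot of the altitude is $(y,0)$, which divides $AB$ in the ratio $r_+:r_-$. The height $\xi$ is the geometric mean of the two pieces. So the angle at $O$ is right, and equality holds. Thus $v_\circ$ minimizes $\Phi_+\Phi_-=2\nu|OA|^2|OB|^2/\xi^2$. By (4.3),
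$$\kappa(v_\circ)+\frac1{\kappa(v_\circ)}\le2\kappa_*+\frac2{\kappa_*}-2\le(2\kappa_*-1)+\frac1{2\kappa_*-1}.$$
The last inequality is equivalent to $(\kappa_*-1)^2\ge0$. The claim follows because $t+1/t$ is increasing on $[1,\infty)$.

(ii) By (3.1),
$$\lambda_{\max}(W(y))=\tfrac12\|F\|_F^2+\|y\|^2+\|\Xi^{\mathrm T}y+\zeta\|.$$
Optimality of $p_*$ means that $\Xi^{\mathrm T}y_*+\zeta=\mu p_*$, with $\mu\ge0$ and $\mu(1-\|p_*\|)=0$. Therefore the inequalities
$$\|y\|^2+\|\Xi^{\mathrm T}y+\zeta\|\ \ge\ \|y\|^2+p_*^{\mathrm T}(\Xi^{\mathrm T}y+\zeta)\ \ge\ \|y_*\|^2+p_*^{\mathrm T}(\Xi^{\mathrm T}y_*+\zeta)$$
are both equalities at $y=y_*$. So $y_*$ minimizes $\lambda_{\max}(W)$. Minimizing (3.3) over $\xi$ gives the stated formulas.

If $\mu=0$, then $p_*$ solves a linear system. Otherwise $\mu$ solves $\|(\frac12\Xi^{\mathrm T}\Xi+\mu I_2)^{-1}\zeta\|^2=1$, which is a quartic equation after clearing denominators. $\square$

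## 5 Solve the problem with a prescribed eigenvector

We return to the original constraint $z^{\mathrm T}v=\eta$. For $\sigma>0$, let
$$\psi_\sigma(v)=\frac{\sigma\|T(v)\|^2+\sigma^{-1}\|\xi T(v)^{-1}\|^2}{2|\xi|},\qquad \Psi(\sigma)=\min_{\xi\ne0,\ z^{\mathrm T}v=\eta}\psi_\sigma(v).$$
A parameter of this kind is the device of Kuno and Konno [4]. Here Lemma 3.1(ii) determines its range.

**Theorem 5.1.** *Assume (A1)–(A3), and let $Pz=z_0$.*

*(i) Each $\Psi(\sigma)$ is the smaller of the values of two convex problems in at most three variables. Moreover,*
$$\kappa_z=\min\{\Psi(\sigma):\ \sigma_{\min}(S)\le\sigma\le\sigma_{\max}(S)\}.$$

*(ii) For an integer $l\ge1$, put $\sigma_i=\sigma_{\min}(S)\,\kappa_2(S)^{(2i-1)/(2l)}$, $i=1,\dots,l$. If $v$ attains $\min_i\Psi(\sigma_i)$, then*
$$\kappa_z\le\kappa(v)\le\kappa_z\cosh\frac{\ln\kappa_2(S)}{2l}.$$
*For $0<\varepsilon\le1$, any $l\ge\ln\kappa_2(S)/(2\sqrt\varepsilon)$ therefore gives relative error at most $\varepsilon$.*

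*(iii) If $\kappa_2(S)=1$, then $\kappa$ is convex on each half-space $\pm\xi>0$.*

*(iv) Suppose that some minimizer $\xi_*a+y_*$ for $\kappa_*$ satisfies $|\eta-z_0^{\mathrm T}y_*|\ge|a^{\mathrm T}z|\,|\xi_*|$. Then $\kappa_z^2$ is exactly the value of (4.1), with $y$ ranging over $\operatorname{span}\{z_0,c,k-m\}$ and with the additional second-order cone constraint*
$$(\eta\tau-z_0^{\mathrm T}y)^2+(a^{\mathrm T}z)^2\|y\|^2\le(a^{\mathrm T}z)^2\tau s.\tag{5.1}$$

*Proof.* By (2.6), both $T(v)$ and $\xi T(v)^{-1}$ are affine in $v$. The function $p^2/t$ is jointly convex for $t>0$ and nondecreasing in $p\ge0$. So $\psi_\sigma$ is convex on each half-space.

Projecting $y$ onto $\operatorname{span}\{z_0,c,k-m\}$ preserves $z^{\mathrm T}v$. By Lemma 3.1(i), it increases neither $\psi_\sigma$ nor $\kappa$. This leaves at most four variables subject to one linear equation.

From the definition of $\sigma(v)$,
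$$\psi_\sigma(v)=\kappa(v)\cosh\ln\frac{\sigma}{\sigma(v)}.\tag{5.2}$$
In particular, $\psi_\sigma\ge\kappa$, so the minimum $\Psi(\sigma)$ exists and is at least $\kappa_z$.

Let $v_z$ attain $\kappa_z$. Lemma 3.1(ii) and the choice $\sigma=\sigma(v_z)$ prove (i). Some $\ln\sigma_i$ lies within $\ln\kappa_2(S)/(2l)$ of $\ln\sigma(v_z)$. Together with $\cosh t\le1+t^2$ for $|t|\le1$, this proves (ii). If $\kappa_2(S)=1$, then $\sigma(v)=\|S\|$ for all $v$. Hence $\kappa=\psi_{\|S\|}$, which proves (iii).

For (iv), define on $\mathcal P$
$$\delta(s,y)=(\eta-z_0^{\mathrm T}y)^2-(a^{\mathrm T}z)^2(s-\|y\|^2).$$
A point of $\mathcal P$ comes from some $v$ with $z^{\mathrm T}v=\eta$ exactly when $\delta=0$. Constraint (5.1) is the homogenization of $\delta\le0$. After the projection above, the value of the augmented program is therefore at most $\kappa_z^2$.

Conversely, let $\delta(\pi)\le0$. By hypothesis, $\delta\ge0$ at a global minimizer $\pi_*$ of $\kappa$. The segment from $\pi$ to $\pi_*$ thus contains a zero of $\delta$. By (4.2), the value of $\kappa$ there is at most $\kappa(\pi)$. Hence $\kappa_z\le\kappa(\pi)$. $\square$

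Liang's change of variable produces $\alpha_C=0$ and $|\alpha_M|=|\alpha_K|$, so that $\kappa_2(S)=1$. Part (iii) strengthens his pseudoconvexity to convexity, and part (ii) is then exact with $l=1$.

The next two examples show that neither local optimization nor a formula in radicals can solve the general problem. Both are symmetric, with simple real eigenvalues $\lambda_1,\lambda_2$ of opposite types and with $z$ normalized as in [9]. We write $v=(\xi,y)^{\mathrm T}$.

**Example 5.2** (Local minimizers)**.** For $\epsilon>0$, take
$$Q(\lambda)=\begin{bmatrix}\epsilon^3\lambda^2-3\epsilon&2\lambda\\2\lambda&-2\lambda^2/\epsilon\end{bmatrix},\qquad \lambda_{1,2}=\pm\epsilon^{-1},\qquad x_{1,2}=(\pm\epsilon^{-1},\epsilon)^{\mathrm T}.$$
Then $x_j^{\mathrm T}Q'(\lambda_j)x_j=\pm2$, and
$$a=e_1,\quad S=\operatorname{diag}(\epsilon^3,-3\epsilon),\quad m=k=0,\quad c=e_2,\quad z=(1,\epsilon)^{\mathrm T},\quad \eta=-2\epsilon.$$
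The constraint is $\xi=-\epsilon(y+2)$. By (2.6), as $\epsilon\to0$ we have $\epsilon^3\|T\|\to|y+1|$ and $\|\xi T^{-1}\|\to|y|+1$. Hence, uniformly on compact subsets of $y>-2$,
$$\epsilon^4\kappa\to\phi(y)=\frac{|y+1|(|y|+1)}{y+2}.$$
On $[-\frac14,1]$ the minimum of $\phi$ is $\phi(0)=\frac12$, and the endpoint values are $\frac{15}{28}$ and $\frac43$. For small $\epsilon$, the constrained problem therefore has a local minimizer inside this interval, with $\epsilon^4\kappa\to\frac12$.

The point $y=-1$ lies in the same half-space and has $\epsilon^4\kappa\to0$. So the ratio of the local minimum to $\kappa_z$ is unbounded, and pseudoconvexity fails for the untransformed problem.

**Example 5.3** (Radicals)**.** Take
$$Q(\lambda)=\lambda^2\begin{bmatrix}1&2\\2&5\end{bmatrix}-I_2,\qquad \lambda_{1,2}=-1\pm\sqrt2,\qquad x_j=(\lambda_j,1)^{\mathrm T}.$$
Then
$$a=e_1,\quad S=\operatorname{diag}(1,-1),\quad m=2e_2,\quad c=k=0,\quad z=(1,1)^{\mathrm T},\quad \eta=-1.$$
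On the line $\xi=-1-y$, formula (3.3) becomes
$$\kappa+\kappa^{-1}=\frac{2y^2+2y+4+2\sqrt{1+y^2}}{|y+1|}.\tag{5.3}$$
A minimizer satisfies $(y^2+2y-1)\sqrt{1+y^2}=1-y$. This excludes $y=0$, and squaring gives
$$\chi(y):=y^5+4y^4+3y^3+2y-2=0.$$

Modulo $3$, $\chi=y^5+y^4+2y+1$. Every nonzero element of $\mathbb F_9$ has $y^4=1$ or $y^4=-1$, and in these cases $\chi(y)=2$ or $\chi(y)=y$, respectively. Also $\chi(0)=1$. So $\chi$ has no factor of degree one or two over $\mathbb F_3$, and it is irreducible over $\mathbb Q$.

Its values at $-3,-2,0,1$ are $-8,2,-2,8$. With Descartes' rule of signs, this shows that it has exactly three real roots. An irreducible quintic with exactly three real roots has Galois group $S_5$. Hence no minimizer is expressible by radicals.

Neither is $\kappa_z$, since squaring (5.3) gives a quartic equation for $y$ over $\mathbb Q(\kappa_z)$. In contrast, Theorem 4.2(ii) gives $\kappa_*=2+\sqrt5$.

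**Remark 5.4.** In [5, Section 3], the search is restricted to $\operatorname{span}\{a,Ma,Ca,Ka\}$. Projection onto this space need not preserve $z^{\mathrm T}v$, so the restriction can lose the minimizer. For example, take $Q=(\lambda^2-1)I_2$, $\lambda_{1,2}=\pm1$ and $x_{1,2}=(\pm2,1)^{\mathrm T}$. The constraint is $\xi+y=-2$. The only feasible point in that span is $(-2,0)^{\mathrm T}$, where $\kappa+\kappa^{-1}=5/2$. The feasible point $(-\frac32,-\frac12)^{\mathrm T}$ gives $7/3$. This is why our reduction retains $z_0$.

## 6 Optimize the complete deflation

A *complete deflation* is a pair of real nonsingular matrices
$$\mathcal T=T(v)(I_2\otimes G),\qquad \hat{\mathcal T}=\hat T(\hat v)(I_2\otimes\hat G)$$
such that $\hat G^{\mathrm T}Q_1G=\operatorname{diag}(Q_d,q)$, where $q$ has the zeros $\lambda_1,\lambda_2$. Such a pair transforms $L_Q$ into $L_{\operatorname{diag}(Q_d,q)}$.

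Define the real quantities
$$v_0=\frac{\Delta(Q'(\lambda_j)^{\mathrm T}\hat x_j)}{2\|\Delta(\hat x_j)\|},\qquad Z=[u_1\otimes x_1,\ u_2\otimes x_2]\,[u_1,u_2]^{-1}.$$
By (A2), $a^{\mathrm T}v_0=0$. Thus $T(v_0)$ is singular, and $T(v_0)(I_2\otimes a)=0$.

**Theorem 6.1.** *Assume (A1)–(A3), and let $\lambda_1,\lambda_2$ be simple. Fix any $v,\hat v$ for which $T(v),\hat T(\hat v)$ are nonsingular. Up to a fixed column permutation, the complete deflations with this first step are exactly*
$$\mathcal T=[\,T(v_0)(I_2\otimes NR),\ \theta Z\,],\qquad \hat{\mathcal T}=[\,\hat T(\hat v_0)(I_2\otimes\hat N\hat R),\ \hat\theta\hat Z\,],\tag{6.1}$$
*where $R,\hat R$ are real nonsingular matrices of order $n-1$ and $\theta,\hat\theta$ are nonzero real numbers.*

*In particular, this set does not depend on $v,\hat v$, and $Q_d=\hat R^{\mathrm T}Q_0R$ for one fixed quadratic $Q_0$.*

*Proof.* Let $z,\hat z$ be the common eigenvectors given by Lemma 2.1. Since $Q_1(\lambda)z$ and $\hat z^{\mathrm T}Q_1(\lambda)$ vanish at both eigenvalues,
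$$Q_1(\lambda)z=(\lambda-\lambda_1)(\lambda-\lambda_2)M_1z,\qquad \hat z^{\mathrm T}Q_1(\lambda)=(\lambda-\lambda_1)(\lambda-\lambda_2)\hat z^{\mathrm T}M_1.$$
As $\lambda_1$ is simple, $\hat z^{\mathrm T}Q_1'(\lambda_1)z\ne0$, and so $\hat z^{\mathrm T}M_1z\ne0$.

In a complete deflation, the last columns of $G$ and $\hat G$ are eigenvectors of $Q_1$ for $\lambda_1$. Simplicity gives $G=[G_d,\theta z]$ and $\hat G=[\hat G_d,\hat\theta\hat z]$. The off-diagonal blocks then vanish exactly when
$$\hat z^{\mathrm T}M_1G_d=0,\qquad \hat G_d^{\mathrm T}M_1z=0.$$
Conversely, any $G_d,\hat G_d$ of full column rank satisfying these equations give nonsingular $G,\hat G$ for nonzero $\theta,\hat\theta$, because $\hat z^{\mathrm T}M_1z\ne0$.

We now compute $M_1^{\mathrm T}\hat z$. Applying $\Delta$ to the hatted version of (2.7) gives
$$\hat z+(\hat b^{\mathrm T}\hat z)\hat a=\Delta(\lambda_j\hat x_j),\qquad (\hat f^{\mathrm T}\hat z)\hat a=\Delta(\hat x_j).$$
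By (2.3) and the first block row of (2.4),
$$M_1^{\mathrm T}\hat z=M^{\mathrm T}\hat z+(\hat b^{\mathrm T}\hat z)M^{\mathrm T}\hat a+(\hat f^{\mathrm T}\hat z)\big(\tfrac12C^{\mathrm T}\hat a-v\big)=\|\Delta(\hat x_j)\|\,(v_0-v).$$

The admissible $G_d$ are therefore the bases of $(v-v_0)^\perp$. This hyperplane does not contain $a$, since $a^{\mathrm T}(v-v_0)=\xi\ne0$. Hence $G_d\mapsto R=N^{\mathrm T}G_d$ is a bijection from these bases onto the nonsingular matrices of order $n-1$.

By (2.5) and $T(v_0)(I_2\otimes a)=0$,
$$T(v)(I_2\otimes G_d)=T(v_0)(I_2\otimes G_d)=T(v_0)(I_2\otimes NR).$$
Also $T(v)(I_2\otimes z)=Z$ by (2.7). The same argument applies on the left, which proves (6.1). Finally,
$$L_{Q_d}=(I_2\otimes\hat N\hat R)^{\mathrm T}\,\hat T(\hat v_0)^{\mathrm T}L_QT(v_0)\,(I_2\otimes NR),$$
which gives the assertion about $Q_d$. $\square$

For symmetric $Q$, take $\hat v=v$ and $\hat G=G$. Then $\hat{\mathcal T}=\mathcal T$, and $Q_d$ is symmetric and unique up to congruence.

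It remains to choose $R$ and $\theta$. Write $N=[N_0,N_1]$, where the $r$ columns of $N_0$ span $\{z_0,m,c,k,v_0\}$. Thus $1\le r\le5$. Put
$$E=I_2\otimes[a,N_0],\qquad A_0=E^{\mathrm T}T(v_0)(I_2\otimes N_0),\qquad Z_0=E^{\mathrm T}Z.$$

**Theorem 6.2.** *Under the assumptions of Theorem 6.1, the least value of $\kappa_2(\mathcal T)^2$ over all complete deflations is*
$$\min\big\{\mu:\ I\preceq A_0(I_2\otimes H)A_0^{\mathrm T}+\tau Z_0Z_0^{\mathrm T}\preceq\mu I,\ \ H=H^{\mathrm T}\in\mathbb R^{r\times r},\ \tau\in\mathbb R\big\}.\tag{6.2}$$
*This program has at most 17 unknowns and matrices of order at most 12. Any solution gives an optimal $\mathcal T$ through (6.1), with $R=\operatorname{diag}(H^{1/2},I)$ and $\theta=\sqrt\tau$. The matrix $\hat{\mathcal T}$ can be optimized independently in the same way.*

*Proof.* By (2.5), $T(v_0)$ maps the range of $E$ into itself and is the identity on its orthogonal complement. The range of $Z$ lies in that of $E$. Hence every $\mathcal T$ in (6.1) satisfies
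$$E^{\mathrm T}\mathcal T\mathcal T^{\mathrm T}E=A_0(I_2\otimes H)A_0^{\mathrm T}+\theta^2Z_0Z_0^{\mathrm T},$$
where $H$ is the leading $r\times r$ block of $RR^{\mathrm T}$. Scale $(R,\theta)$ so that $\sigma_{\min}(\mathcal T)=1$. This gives a feasible point of (6.2) with $\mu=\kappa_2(\mathcal T)^2$.

Conversely, for $R=I$ and $\theta=1$, the nonsingular matrix $\mathcal T$ is orthogonally equivalent to $[A_0,Z_0]\oplus I$. So $[A_0,Z_0]$ is nonsingular. Every feasible point therefore has $H\succ0$ and $\tau>0$, and the feasible points with $\mu$ below a given bound form a compact set. In particular, the minimum is attained.

For a feasible point, take $R=\operatorname{diag}(H^{1/2},I)$ and $\theta=\sqrt\tau$. Then $\mathcal T\mathcal T^{\mathrm T}$ is orthogonally similar to the direct sum of the middle matrix in (6.2) and an identity matrix. Hence $\kappa_2(\mathcal T)^2\le\mu$. $\square$

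## 7 Concluding remarks

Under (A1)–(A3), the best conditioned elementary transformation is determined by a semidefinite program of bounded size, whether or not $Q$ is symmetric. For simple eigenvalues, so is the best conditioned complete deflation. Setting up either program takes a bounded number of matrix-vector products and $O(n)$ further operations.

With the normalization of [9], the problem is harder. Theorem 5.1 reduces it exactly to at most two convex problems in cases (iii) and (iv). In the remaining cases it gives the global optimum to a prescribed accuracy, not by a finite formula. Since $\kappa_*\le\kappa_z$, dropping that normalization never worsens the condition number.

Our optimality statements concern the transformations (2.1)–(2.2) and their products with constant equivalences. We have not studied rounding errors, or whether more general structure preserving transformations give better conditioned deflations.
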